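\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cleveref}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Decentralization Against One Long-Run Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Blockchain protocols buy the same work again and again from suppliers who can create identities for free, and they want that work to stay spread over many independent suppliers. We determine what this costs when all suppliers learn to bid from experience, except for at most one, who knows the market and maximizes its long-run profit. Unit costs lie in a known finite set with extremes $1-\Delta$ and $1$. In the long run, the protocol must get all the work done and give every supplier a share of at least $y_k$ whenever there are $k\ge3$ suppliers, where $y_k\le 1/k$ is non-increasing. We show that the infimum of the worst-case payment per round at market size $k$ is exactly
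$1+\Delta\big((k-1)y_k+\sum_{j>k}y_j\big)$.
The lower bound holds for all protocols, including those that adapt to history. Thus finite payments suffice if and only if $\sum_k y_k$ converges, and equal shares in all markets of size at most $N$ cost about $1+\Delta\ln(N/k)$.

$\qquad$ The matching mechanism has no memory. Each bid guesses the total number of bids, and a round clears only if the smallest guess is correct. The mechanism is Sybil-proof and ex-post safe, and it works for all learners with no swap regret and boundedly many identities. It is also a general reduction. Up to any given market size, it reproduces with arbitrarily small error the allocation of any anonymous, truthful, individually rational auction that buys all the work at unit prices of at most $1$. The guarantees are asymptotic in the number of rounds, and convergence relies on incentives that are exponentially small in the number of bids.
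\end{abstract}

\section{Introduction}

A protocol that buys proofs, validation or inference from an open market does not want to depend on one supplier. It is therefore willing to give some work to suppliers who are not the cheapest. The obstacle is that it sees only identities, and the cheapest supplier can own as many of them as it likes.

Garimidi, Neuder and Roughgarden~\cite{GNR} study this problem as a one-shot game. They give a truthful mechanism that spreads the work but is vulnerable to Sybils, and a Tullock contest that spreads the work and is Sybil-proof. They justify their equilibrium analysis by noting that the auction is repeated, so that suppliers can learn. They leave open an explicit model of the repeated game, as well as the characterization of an optimal mechanism.

Repetition has a second effect. If most suppliers learn, then a patient supplier can teach them. Consider a Tullock contest with budget $B>1$, with $m$ suppliers of cost $1$ and one of cost $1-\Delta$. In the one-shot equilibrium, the cheap supplier's share tends to $\Delta/(B-1+\Delta)$ as $m$ grows, so a large budget keeps it small. Now suppose that the cheap supplier holds its bid fixed until the others have adjusted. If it ends with share $s$, their first-order conditions give it a profit of
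\[
s\big(\Delta+(B-1)(1-s)/m\big).
\]
It therefore takes at least half of the work, and it takes all of it once $m\ge(B-1)/\Delta$. This example raises three questions:
\begin{itemize}
\item Can a more elaborate protocol, with history, deposits or fines, avoid this collapse?
\item When decentralization can be sustained, what is the least that it can cost?
\item Can the protocol still choose \emph{how} the work is divided, as it could if identities were verified?
\end{itemize}
We answer all three for markets with at most one such supplier.

\subsection{Summary of results}

\Cref{sec:model} defines the repeated game. A market has $k\ge3$ suppliers with fixed linear costs, taken from a known finite set with extremes $1-\Delta$ and $1$. At most one supplier, the \emph{incumbent}, knows the market and maximizes its long-run profit. The others are \emph{learners}, who initially know only their own costs. The protocol knows neither $k$ nor the suppliers' costs, and in the long run it must get all the work done in every market.

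\Cref{sec:lower} proves a lower bound for all protocols. Let $f_j$ be the learners' total share when $j-1$ identical learners of cost $1$ face an incumbent of cost $1-\Delta$. If learners do not lose money, then the payment per round at size $k$ is at least
\[
1+\Delta\Big(f_k+\sum_{j>k}\frac{f_j}{j-1}\Big).
\]
Under any protocol with finite payments, an incumbent with any cost advantage therefore does almost all of the work at almost all market sizes.

\Cref{sec:headcount} introduces the \emph{headcount mechanism}, a Sybil-proof and ex-post safe wrapper around a truthful auction. In every correlated equilibrium, each supplier submits exactly one bid and reports its true cost. The same holds in all but a vanishing fraction of the rounds of the repeated game, with or without an incumbent, provided that learners have no swap regret and use boundedly many identities. The incumbent may use any number. The mechanism pays one supplier a \emph{rent} that shrinks as bids are added. It may leave work unassigned out of equilibrium, and we do not prove a polynomial rate of convergence.

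\Cref{sec:rents} chooses the rent and matches the lower bound. For non-increasing floors $y_k\le1/k$, the price of guaranteeing each of $k$ suppliers a share of $y_k$ is
\[
\Pi_k=1+\Delta\Big((k-1)y_k+\sum_{j>k}y_j\Big).
\]
When this is finite, a single mechanism comes within $\eps$ of it at every $k$ simultaneously. For example, let $\Delta=0.1$, and suppose that nobody may do more than a third of the work in markets with $4$ to $1000$ suppliers. The optimal worst-case payment is then about $1.44$. For positive costs, we also implement the $\alpha$-proportional allocation rules of~\cite{GNR}, up to $\eps$, in markets of size at most $N$. Their price is $1+\Delta\ln(N/k)$, up to an additive term that depends only on $\alpha$ and $\Delta$. \Cref{sec:conclusion} discusses what remains open.

\subsection{Related Work}

\paragraph*{Sybil-proof mechanisms.}
The study of false-name bids goes back to Yokoo et al.~\cite{YSM}. Closest to our lower bound is the theorem of Pan et al.~\cite{PMSM}: the second-price auction is the only symmetric, non-wasteful, truthful and Sybil-proof direct mechanism with normalized payments. We borrow the harmonic sum from their Lemma~1. Our use of it needs neither truthfulness nor Sybil-proofness, applies to adaptive protocols, and gives a bound that is attained. Mazorra and Della Penna~\cite{MD} show that the ability to commit to the behavior of one's Sybils can break mechanisms that are otherwise Sybil-proof, including pro-rata mechanisms. They also show how to pay everyone for showing up, by shrinking the reward geometrically in the number of identities. Our tips use that device, as does Example~1 of~\cite{PMSM}.

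\paragraph*{Contests and decentralization.}
Arnosti and Weinberg~\cite{AW} show how cost differences determine market shares in a Tullock contest. Chen et al.~\cite{CPR} characterize proportional rewards axiomatically, and Kwon et al.~\cite{Kwon} argue that full decentralization requires a cost for running several nodes. Li et al.~\cite{LWC} determine which members of a two-parameter family of contests are Sybil-proof and analyze their pure equilibria. These works do not optimize over all protocols in a repeated game. The authors of~\cite{GNR} also ask for a Sybil-proof, ex-post safe mechanism with non-winner-take-all equilibria. \Cref{thm:headcount} provides one as a by-product, if bids may have several fields and work may go unassigned out of equilibrium.

\paragraph*{Learning, commitment and implementation.}
The advantage of one patient player over myopic opponents is due to Fudenberg and Levine~\cite{FL}. Deng et al.~\cite{DSS} study an optimizer facing a no-regret learner, and our model follows theirs. Etro~\cite{Etro} shows that leaders facing free entry behave aggressively, as in the example above. Using tiny side incentives to remove unwanted equilibria is an idea of Abreu and Matsushima~\cite{AM}, whose designer knows the set of players. To our knowledge, the rule that lets the bids certify their own number, and the rent that makes this rule robust to a patient player at optimal cost, are new.

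\section{Model}\label{sec:model}

One divisible unit of work is for sale in each of $T$ rounds. Costs lie in a known finite set $C$ with minimum $1-\Delta$ and maximum $1$, where $0<\Delta\le1$. A supplier of cost $c$ who does work $x$ and is paid $p$, in total over its identities, has utility $p-cx$. A \emph{market} consists of $k\ge3$ suppliers with fixed costs $\bc\in C^k$. At most one supplier is an incumbent, and the rest are learners.

\begin{definition}[Protocol]
In each round, a protocol collects messages from identities and assigns them payments, possibly negative, and at most one unit of work in total. It may be randomized and may depend on $T$ and on the history. Identities are free and may be reused. Neither the protocol nor the other suppliers observe who owns an identity. A \emph{mechanism} is a protocol that applies the same rule in every round.
\end{definition}

The \emph{long-run} value of a quantity, such as a utility, a share of the work or the total payment, is the $\liminf$ as $T\to\infty$ of its expected average per round. Our upper bounds also hold for the $\limsup$. A set of rounds is \emph{negligible} if its expected size is $o(T)$.

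\begin{definition}[Learner]
A learner runs an algorithm whose inputs are its cost, $T$, its observations and its own independent randomness. It is \emph{solvent} if its long-run utility is non-negative.
\end{definition}

Solvency is all that the lower bound requires of the algorithm. The upper bound uses a standard learning guarantee.

\begin{definition}[No swap regret]\label{def:swap}
In a mechanism, let a learner's actions be all collections of at most $L$ bids, including the empty one, in which any integer field is at most $Z_T$. Here $L\ge1$ is any constant and $Z_T\to\infty$. The learner has \emph{no swap regret} if, however the others play, replacing each action $a$ that it took by $\rho(a)$ would increase its expected total utility by at most $o(T)$, uniformly over maps $\rho$ from actions to actions.
\end{definition}

With $n$ actions, bounded utilities and public bids, swap regret $O(\sqrt{Tn\log n})$ is achievable~\cite{BM}. Such learners therefore exist for our mechanism if $Z_T$ grows slowly. They are solvent, because abstaining earns zero.

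\begin{definition}[Incumbent]
The incumbent knows the market and the learners' algorithms, and it may use any number of identities. For each $T$, it plays a strategy whose expected average utility is within $o(1)$ of the supremum over all adaptive strategies.
\end{definition}

We consider only protocols for which this supremum is finite for each $T$. A cartel that shares its profits and routes work to its cheapest member counts as a single incumbent.

\begin{definition}[Liveness and floors]
A protocol is \emph{live} in a market if the long-run total work is $1$. A \emph{floor schedule} is a sequence $y_1\ge y_2\ge\dots\ge0$ with $ky_k\le1$. A protocol \emph{sustains} $y$ if it is live in every market, and every supplier in every market of size $k$ has a long-run share of at least $y_k$.
\end{definition}

Finally, we use two one-shot properties from~\cite{GNR}.

\begin{definition}[Sybil-proof, ex-post safe]
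A mechanism is \emph{Sybil-proof} if, for every cost and every action with several bids, some single bid does at least as well against all bids of the others. It is \emph{ex-post safe} if, for every cost, some bid never has negative utility and sometimes has positive utility.
\end{definition}

\section{Lower Bound for All Protocols}\label{sec:lower}

The incumbent can run the learners' algorithm itself, and so it can make any market look like a larger one. It must be paid for not doing so. Fix a protocol and one algorithm for learners of cost $1$. Let $\mathcal L_k$ be the market with $k$ copies of this learner. Let $\mathcal I_k$ be the market with $k-1$ copies and an incumbent of cost $1-\Delta$.

\begin{theorem}[Harmonic lower bound]\label{thm:lower}
Suppose that the protocol is live and the learners are solvent in $\mathcal L_k$ and $\mathcal I_k$ for all $k\ge3$. Let $f_k$ be the long-run total share of the learners in $\mathcal I_k$. Then the long-run payment in $\mathcal I_k$ is at least
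\[
1+\Delta\Big(f_k+\sum_{j>k}\frac{f_j}{j-1}\Big).
\]
\end{theorem}

\begin{proof}
Let $U_k$ be the incumbent's long-run utility in $\mathcal I_k$. It is at least the long-run utility of any alternative strategy. Since ownership is unobserved, the learners in each market are exchangeable and have equal expected shares.

First, for $\ell>k$, the incumbent in $\mathcal I_k$ can run $\ell-k+1$ independent copies of the learner on separate identities. Play is then distributed as in $\mathcal L_\ell$. Each copy has long-run share $1/\ell$ and would be solvent at cost $1$, and the incumbent saves $\Delta$ on each unit of work. Hence $U_k\ge\Delta(\ell-k+1)/\ell$. Letting $\ell\to\infty$ gives
\begin{equation}\label{eq:takeover}
U_k\ge\Delta\qquad\text{for all }k\ge3.
\end{equation}

Second, the incumbent in $\mathcal I_k$ can run one copy of the learner together with its own strategy for $\mathcal I_{k+1}$, treating the copy as a stranger. Play is then distributed as in $\mathcal I_{k+1}$, where the copy is solvent and has long-run share $f_{k+1}/k$. Hence
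\begin{equation}\label{eq:step}
U_k\ge U_{k+1}+\Delta f_{k+1}/k.
\end{equation}
Iterate \eqref{eq:step} up to size $\ell$, apply \eqref{eq:takeover} to $U_\ell$, and let $\ell\to\infty$. This gives $U_k\ge\Delta\big(1+\sum_{j>k}f_j/(j-1)\big)$.

The payment is the sum of all utilities and all production costs. By liveness, the long-run production cost in $\mathcal I_k$ is $1-\Delta+\Delta f_k$. The learners are solvent, so the long-run payment is at least $U_k+1-\Delta+\Delta f_k$.\hfill\qed
\end{proof}

\begin{corollary}[Large markets centralize]
Under the hypotheses of \Cref{thm:lower}, suppose that the long-run payment in some $\mathcal I_k$ is finite. Then for every $\delta>0$, the set of sizes $j$ with $f_j\ge\delta$ has density zero.
\end{corollary}

\begin{proof}
The reciprocals of these sizes have a finite sum.\hfill\qed
\end{proof}

The proof is unchanged if each identity has an upkeep cost that is the same for all suppliers, such as the interest on a required stake. A solvent learner recovers that cost, and so does a simulated one. Staking alone therefore does not avoid the bound when the incumbent can raise capital on the same terms as its rivals.

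\section{Headcount Mechanism}\label{sec:headcount}

We start from the auction that the designer would run if identities were verified.

\begin{definition}[Base rule]
A base rule maps each vector of reports $\bb\in C^K$, for $K\ge1$, to shares $x_i(\bb)\ge0$ and payments $p_i(\bb)$. It is anonymous and dominant-strategy incentive-compatible (DSIC), and it satisfies $b_ix_i\le p_i\le x_i$. Its shares sum to $1-r_K$, where the \emph{remainder} $r_K\in[0,1]$ depends only on $K$ and tends to $1$ as $K\to\infty$.
\end{definition}

The last condition places no restriction on the first $N$ sizes, for any $N$. Write $u(c,\bb)$ for the utility of a truthful bidder of cost $c$ against the reports $\bb$, and $|\bb|$ for the number of those reports.

\begin{definition}[Rent function]\label{def:rent}
Let $\Phi\ge0$ be a function on finite multisets of reports that tends to $0$ uniformly as $|\bb|\to\infty$. Put
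\[
V(c,\bb)=u(c,\bb)+(1-c)\,r_{|\bb|+1}+\Phi(\bb).
\]
We call $\Phi$ a \emph{rent function} if for all $c\in C$, all $\bb$, and all $\ba\in C^j$ with $j\ge2$,
\begin{equation}\label{eq:rent}
\sum_{i=1}^j\big(p_i(\ba,\bb)-c\,x_i(\ba,\bb)\big)^++(1-c)\,r_{|\bb|+j}+\Phi(\ba_{-1},\bb)\le V(c,\bb).
\end{equation}
\end{definition}

In words, a supplier who holds the rent and the remainder cannot gain by adding bids. Since $C$ is finite, $\Phi$ is bounded. Letting $j\to\infty$ in \eqref{eq:rent} gives
\begin{equation}\label{eq:V}
V(c,\bb)\ge1-c.
\end{equation}

\begin{definition}[Headcount mechanism]\label{def:mech}
Fix a base rule, a rent function and $\eps\in(0,1)$, and let $\eta_K=\eps\,20^{-K}$. A bid consists of a \emph{guess} $z_i\in\{1,2,\dots\}$, a \emph{report} $b_i\in C$, and a bit saying whether it \emph{claims} the rent. Suppose that $K$ bids arrive.
\begin{enumerate}
\item \emph{Admission.} If the smallest guess equals $K$, the bids with that guess are \emph{admitted}. Otherwise no bid is. If exactly one admitted bid claims, it is the \emph{lead}.
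\item \emph{Base work.} Each admitted bid receives work $(1-\eta_K)x_i(\bb)$ and payment $(1-\eta_K)p_i(\bb)$, computed from all $K$ reports.
\item \emph{Remainder.} If some bid is admitted, work $(1-\eta_K)r_K$ is bought at unit price $1$. It goes to the lead if there is one. Otherwise it is split equally among the admitted bids that do not claim, or among all admitted bids if they all claim.
\item \emph{Rent.} If bid $i$ is the lead, it is paid $\Phi(\bb_{-i})$.
\item \emph{Tips.} A bid that is not admitted is paid $\eta_K$ if $z_i<K$ and $2\eta_K$ otherwise. An admitted bid is paid $3\eta_K$ if it claims but is not the lead, and $4\eta_K$ otherwise.
\item \emph{Probe.} Let $\beta_i$ be the mean of the other reports, or $0$ if there are none, and let $g_i(t)=(1+\beta_i-t)/K$. Every bid, admitted or not, receives work $\eta_Kg_i(b_i)$ and payment $\eta_K\big(b_ig_i(b_i)+\int_{b_i}^1g_i(t)\,dt\big)$.
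\end{enumerate}
If the base rule and $\Phi$ depend only on the number of bids, we use the \emph{report-free} version, which omits the reports, the probe and the factors $1-\eta_K$.
\end{definition}

The admission rule treats the two ways of changing the count differently. Suppose that everyone's guess is correct. A supplier who adds a bid makes the others' guesses too small, and nobody is admitted. A supplier who withdraws a Sybil and lowers its guess becomes the only correct guesser, and it can take the rent. So although only one supplier is ever paid the rent, the rent deters all of them from using Sybils.

The probe makes truthful reporting strictly optimal. It assigns at most $\eta_K$ work, and exactly $\eta_K$ when $K\ge2$. A supplier with one bid who reports $b$ instead of its cost $c$ loses $\eta_K(b-c)^2/(2K)$ in the probe. In steps 2, 3 and 6, the price per unit of work lies between the bid's report and $1$. The tips total at most $\eps$, so all utilities are bounded.

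Call an action \emph{plain} if it is a single bid whose report, if there is one, is truthful. In a market of size $k$, call a profile or a round \emph{honest} if every supplier's action is plain and has guess $k$.

\begin{theorem}[Reduction]\label{thm:headcount}
For every base rule with a rent function, the headcount mechanism is Sybil-proof and ex-post safe. In every market of size $k\ge3$, the following hold.
\begin{enumerate}
\item[(a)] The one-shot game has a pure Nash equilibrium, and all of its correlated equilibria are supported on honest profiles.
\item[(b)] If the learners have no swap regret as in \Cref{def:swap}, then all but a negligible set of rounds are honest, with or without an incumbent.
\item[(c)] In an honest round, all the work is assigned. Supplier $i$ does at least $(1-\eta_k)x_i(\bc)$, or at least $x_i(\bc)$ in the report-free version. The total payment is at most $\sum_ip_i(\bc)+r_k+\max_i\Phi(\bc_{-i})+\eps$.
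\end{enumerate}
\end{theorem}

We prove the theorem through three lemmas. Let $d\le1$ be the smallest gap between elements of $C$. Define $\gamma_m=d^2\eta_{m+1}/(2m+2)$, which decreases in $m$ and is at most $\eta_{m+1}/2$.

\begin{lemma}[Merging]\label{lem:merge}
Consider a supplier of cost $c$ who faces $m$ bids with reports $\bb$.
\begin{enumerate}
\item[(i)] A plain action earns at least $\eta_{m+1}$. If its bid is the lead, it earns at least $V(c,\bb)+3\eta_{m+1}$.
\item[(ii)] An action with $j\ge2$ bids earns at most $V(c,\bb)+\eta_{m+1}/2$. If none of its bids is admitted, it earns at most $\eta_{m+1}/2$.
\item[(iii)] For every action $a$ that is not plain, there is a plain action $\mu(a)$, depending only on $a$ and $c$, that earns at least $\gamma_m$ more.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every step gives a plain action non-negative utility, and its tip is at least $\eta_{m+1}$. The lead's tip is $4\eta_{m+1}$. Since $u(c,\bb)+(1-c)r_{m+1}\le1$, steps 2--4 give the lead at least $V(c,\bb)-\eta_{m+1}$.

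(ii) The tips and the probe contribute at most $(4j+1)\eta_{m+j}$. This is at most $\eta_{m+1}/2$, because $(4j+1)/20^{j-1}\le9/20$. Steps 2--4 contribute nothing if none of the supplier's bids is admitted. Otherwise they contribute at most the left side of \eqref{eq:rent}, where we list the lead first if the supplier owns it.

(iii) If $a$ is empty, let $\mu(a)$ be a plain action with guess $1$, and apply (i). If $a$ is a single bid with a false report, correct the report. This does not affect admission, the remainder, the supplier's rent or its tip. It cannot hurt in step 2 because the base rule is DSIC, and it gains at least $\gamma_m$ in the probe.

Now let $a$ have $j\ge2$ bids with smallest guess $z$. Let $\mu(a)$ be the plain action that guesses $\max\{z-j+1,1\}$ and claims. If no bid of $a$ is admitted, (i) and (ii) give a gain of at least $\eta_{m+1}/2$. If some bid of $a$ is admitted, then $z=m+j$, and all guesses of the other suppliers are at least $m+j$. After the change there are $m+1$ bids, and $\mu(a)$ guesses $m+1$ while all other guesses are larger. Its bid is therefore the lead, and (i) and (ii) again give the gain.\hfill\qed
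\end{proof}

Extend $\mu$ by the identity on plain actions. It maps a learner's action set to itself, it never loses, and it gains at least $\gamma_M$ whenever the action is not plain and the round has at most $M$ bids. For learners with no swap regret, this gives the following for every constant $M$ and every strategy of the incumbent:
\begin{equation}\label{eq:plain}
\begin{gathered}
\text{the rounds with at most $M$ bids in which some}\\[-2pt]
\text{learner's action is not plain are negligible.}
\end{gathered}
\end{equation}

\begin{lemma}[Guessing]\label{lem:guess}
Let the learners have no swap regret. Suppose that outside a negligible set of rounds, all $k$ actions are plain and the incumbent, if there is one, guesses $k$. Then all but a negligible set of rounds are honest.
\end{lemma}

\begin{proof}
Let $\rho$ change the guess of a plain action to $k$ and leave all other actions alone. This map is available once $Z_T\ge k$. Consider a round outside the negligible set, so that $K=k$. A learner with guess $z\ne k$ is not admitted. Besides the probe, it earns $\eta_k$ if $z<k$ and $2\eta_k$ if $z>k$. Under $\rho$, its probe is unchanged, and the rest of its utility is at least $2\eta_k$. The rest is at least $3\eta_k$ if no other guess is below $k$.

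So no learner loses from $\rho$ in this round. If some learner guesses below $k$, that learner gains at least $\eta_k$. If none does, every learner who guesses above $k$ gains at least $\eta_k$. Hence the learners' gains sum to at least $\eta_k$ unless the round is honest. Utilities are bounded, so the excluded rounds contribute $o(T)$ in expectation. The expected total gain is at most $o(T)$, and the lemma follows.\hfill\qed
\end{proof}

The incumbent may randomize, change its behavior over time, or submit so many bids that the learners' incentives vanish. We handle all such strategies by bounding its utility round by round.

\begin{lemma}[The incumbent]\label{lem:incumbent}
Let the learners have no swap regret. Outside a negligible set of rounds, all $k$ actions are plain and the incumbent guesses $k$.
\end{lemma}

\begin{proof}
Let $c$ be the incumbent's cost and $\bb$ the learners' true costs. Let $W$ be the incumbent's utility in a round in which all $k$ actions are plain and its bid is the lead. This number does not depend on the learners' guesses or claims. By \Cref{lem:merge}(i) and \eqref{eq:V},
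\begin{equation}\label{eq:W}
W\ge V(c,\bb)+3\eta_k\ge1-c+3\eta_k.
\end{equation}

\emph{The incumbent can secure $W-o(1)$.} Suppose that in every round it plays the plain action that guesses $k$ and claims. The number of bids is then bounded. By \eqref{eq:plain} and \Cref{lem:guess}, whose proofs do not use the incumbent's optimality, all but a negligible set of rounds are honest.

In an honest round, a learner who claims is not the lead. Dropping its claim raises its tip by $\eta_k$ and does not reduce its part of the remainder. Indeed, while claiming it has a part only if everyone claims. In that case dropping the claim leaves $k-1\ge2$ claims, and the learner receives the whole remainder. Applying no swap regret to the map that drops all claims shows that learners claim only in a negligible set of rounds. The incumbent therefore earns $W$ outside a negligible set. Its actual strategy must also earn at least $W-o(1)$ on average.

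\emph{Rounds with many bids earn less.} The incumbent's profit from work in any round is at most $1-c$, since no unit of work is paid more than $1$. Choose $M$ so that, for all $K>M$, the largest possible rent plus $4K\eta_K$ is at most $2\eta_k$. By \eqref{eq:W}, the incumbent earns at most $W-\eta_k$ in every round with more than $M$ bids, whatever the learners do.

\emph{The remaining rounds.} By \eqref{eq:plain}, the learners' actions are plain in all but a negligible set of the rounds with at most $M$ bids. In such a round the incumbent faces $k-1$ bids with reports $\bb$, and its utility is at most
\begin{itemize}
\item $W$, if its action is plain and its bid is admitted;
\item $W-2\eta_k$, if its action is plain and its bid is not admitted;
\item $W-\gamma_{k-1}$, if its action is not plain, by \Cref{lem:merge}(iii) and the first two cases.
\end{itemize}
Outside a negligible set, every round thus earns at most $W$, and every round not in the first case earns at most $W-\gamma_{k-1}$. Utilities are bounded and the average is at least $W-o(1)$. Hence all but a negligible set of rounds are in the first case. There $K=k$, so the incumbent's admitted bid guesses $k$.\hfill\qed
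\end{proof}

\begin{proof}[of \Cref{thm:headcount}]
Ex-post safety is \Cref{lem:merge}(i), and Sybil-proofness follows from \Cref{lem:merge}(iii).

(a) In a correlated equilibrium, no supplier gains in expectation by applying a map to its action. The map $\mu$ gains strictly on every action that is not plain, so all actions are plain almost surely. The map $\rho$ from \Cref{lem:guess} then shows that all guesses equal $k$ almost surely.

For existence, take an honest profile with exactly one claim. By \Cref{lem:merge}(iii), it suffices to check plain deviations. A supplier who changes its guess is no longer admitted and loses. The lead gains nothing by dropping its claim. Any other supplier who claims gets a smaller tip and, as $k\ge3$, no part of the remainder.

(b) Without an incumbent, the number of bids is bounded, so \eqref{eq:plain} and \Cref{lem:guess} apply. With an incumbent, combine \Cref{lem:incumbent,lem:guess}.

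(c) All $k$ bids are admitted, so steps 2, 3 and 6 together assign one unit of work. The tips and the probe cost at most $(4k+1)\eta_k\le\eps$.\hfill\qed
\end{proof}

\begin{remark}[No rent without an incumbent]\label{rem:free}
Suppose that we remove the claims, tip every admitted bid $4\eta_K$, and call a bid the lead when it is the only admitted one. The proofs of \Cref{lem:merge,lem:guess} still apply, so markets without an incumbent still reach honest rounds. These rounds have no lead, and so they cost at most $1+\eps$. The premiums in the next section are entirely due to the possibility of an incumbent.
\end{remark}

\section{Optimal Rents}\label{sec:rents}

It remains to find small rent functions. For floors, the lower bound itself supplies one.

\begin{theorem}[Price of decentralization]\label{thm:price}
Let $y$ be a floor schedule, and let
\[
\Pi_k=1+\Delta\Big((k-1)y_k+\sum_{j>k}y_j\Big).
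\]
\begin{enumerate}
\item[(a)] Suppose that a protocol sustains $y$ when all learners use some fixed algorithm that is solvent in every market. Then for every $k\ge3$, its long-run payment in $\mathcal I_k$ is at least $\Pi_k$.
\item[(b)] Suppose that $\sum_ky_k<\infty$. For every $\eps>0$, there is a Sybil-proof, ex-post safe mechanism that sustains $y$ for all learners with no swap regret as in \Cref{def:swap}. For every $k\ge3$, its long-run payment in every market of size $k$ is at most $\Pi_k+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply \Cref{thm:lower} with $f_j\ge(j-1)y_j$.

(b) With $K$ bids, let $x_i=p_i=y_K$ and $r_K=1-Ky_K$, and let the rent be $\Phi_K=\Pi_K-1$. A summable non-increasing sequence has $Ky_K\to0$. Hence $r_K\to1$ and $\Phi_K\to0$. With $m=|\bb|$ and $K=m+j$, condition \eqref{eq:rent} reads
\[
(1-c)(1-my_K)+\Phi_K\le(1-c)(1-my_{m+1})+\Phi_{m+1}.
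\]
It holds because $y$ is non-increasing and $1-c\le\Delta$:
\begin{align*}
\Phi_{m+1}-\Phi_K&=\Delta\Big(my_{m+1}-(K-1)y_K+\sum_{i=m+2}^{K}y_i\Big)\\
&\ge\Delta\,m\,(y_{m+1}-y_K)\ \ge\ (1-c)\,m\,(y_{m+1}-y_K).
\end{align*}
Now apply \Cref{thm:headcount} to the report-free mechanism. In an honest round, every supplier does at least $y_k$, and the payment is at most $ky_k+r_k+\Phi_k+\eps=\Pi_k+\eps$.\hfill\qed
\end{proof}

The mechanism meets the floors in almost every individual round, while the lower bound assumes them only on average. We next record two special cases. Let $H_k=\sum_{j\le k}1/j$.

\begin{corollary}[Equal shares and caps]
In the sense of \Cref{thm:price}, the following prices are optimal.
\begin{enumerate}
\item[(a)] Equal shares in all markets of size at most $N$ cost $1+\Delta(1-1/k+H_N-H_k)$ at each size $3\le k\le N$.
\item[(b)] Let $3\le n\le N$ and $1/n\le\theta<1$. Keeping every share at most $\theta$ in all markets of size $n$ to $N$ costs $1+\Delta(1-\theta)(1+H_{N-1}-H_{k-1})$ at each size $n\le k\le N$.
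\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, set $y_k=0$ for $k>N$. For (a), take $y_k=1/k$ for $k\le N$. For (b), take $y_k=(1-\theta)/(\max\{k,n\}-1)$ for $k\le N$. These floors imply the cap at sizes $n$ to $N$. Conversely, the cap and liveness give $f_j\ge1-\theta$ at these sizes, so \Cref{thm:lower} gives the matching bound.\hfill\qed
\end{proof}

Floors ignore costs. The reduction also lets the designer trade decentralization against social cost. The main example is the $\alpha$-proportional allocation rule ($\alpha$-PAR) of~\cite{GNR}, given by $x_i(\bb)=b_i^{-\alpha}/\sum_jb_j^{-\alpha}$. Say that a protocol \emph{implements} an allocation rule $x$ up to size $N$ if it is live in every market and, in markets of size $k\le N$, each long-run share is within $\eps\,20^{-k}$ of $x_i(\bc)$.

\begin{theorem}[Implementing truthful auctions]\label{thm:dsic}
Fix $N\ge3$ and $\eps\in(0,1)$. In (a) and (b), let the learners have no swap regret as in \Cref{def:swap}.
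\begin{enumerate}
\item[(a)] Let $(x,p)$ be any anonymous DSIC mechanism that assigns all the work and satisfies $b_ix_i\le p_i\le x_i$. Some headcount mechanism implements $x$ up to size $N$.
\item[(b)] Let $\Delta<1$, $\alpha>0$ and $A=(1-\Delta)^{-\alpha}$. Some headcount mechanism implements the $\alpha$-PAR up to size $N$, with long-run payment at most
\[
1+\Delta\ln(N/k)+\Delta(1+\ln A)+\eps
\]
in every market of size $k\le N$.
\item[(c)] With the same parameters, suppose that a protocol implements the $\alpha$-PAR up to size $N$ for some fixed solvent learning algorithm. For $3\le k\le N$, its long-run payment in $\mathcal I_k$ is at least
\[
1+\Delta\ln(N/k)-\Delta(1+\ln A)-\eps.
\]
\end{enumerate}
\end{theorem}

The rent in (a) is linear in the number of bids, and the rent in (b) is logarithmic in their total weight $\sum_jb_j^{-\alpha}$. The verification is in Appendix~\ref{app:rents}.

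\section{Conclusion}\label{sec:conclusion}

In our model, free identities do not by themselves make decentralization expensive. Among learners, the headcount rule gives each supplier exactly one identity at negligible cost (\Cref{rem:free}). The expense comes from a supplier who combines free identities with patience and a cost advantage. Each share that a protocol promises in a large market is a share that this supplier could take in a small one. The protocol must buy out all of these opportunities, and \Cref{thm:price} shows that doing so is enough.

\paragraph*{Model extensions}
Our positive results allow one incumbent or one cartel. The price with several competing long-run suppliers is open, although our lower bound applies to any protocol that must also handle the markets studied here. Our convergence argument uses tips that shrink exponentially with the number of bids, and we do not know whether the optimal payment can be approached after polynomially many rounds. We also do not cover learners who control only external regret, or costs and populations that change over time. Finally, the lower bound uses linear costs and unlimited capital. Capacity constraints would limit how many rivals the incumbent can simulate.

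\paragraph*{Empirical extensions}
The optimal premium is linear in the leading supplier's cost advantage and only logarithmic in the range of market sizes. For setting a budget, it therefore matters much more to measure the spread of proving costs than to forecast the number of provers. Bid data from prover markets could also show whether large suppliers hold their bids steady while small ones adjust, which is the behavior that this model assumes.

\appendix
\section{Supplementary Material}

\subsection{Section~\ref{sec:rents} Proofs}\label{app:rents}

\begin{proof}[of \Cref{thm:dsic}]
In (a) and (b), the base rule is the given mechanism when $K\le N$, so that $r_K=0$. When $K>N$, it assigns and pays nothing, so that $r_K=1$. We will choose a rent with $\Phi(\bb)\ge\Delta$ for $|\bb|<N$ and $\Phi(\bb)=0$ otherwise.

Write $m=|\bb|$. If $m+j>N$, the left side of \eqref{eq:rent} equals $1-c$. The right side is at least $\Delta\ge1-c$ when $m<N$, and it equals $1-c$ when $m\ge N$. It therefore suffices to check \eqref{eq:rent} for $m+j\le N$. \Cref{thm:headcount} then gives implementation, because in an honest round of size $k\le N$ the allocation is a mixture of $x(\bc)$ and the probe, with weight $\eta_k$ on the probe.

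(a) Let $\Phi(\bb)=\Delta(N-|\bb|)^+$. Since $p_i\le x_i$, the sum in \eqref{eq:rent} is at most $1-c\le\Delta$. The left side is thus at most $\Delta+\Delta(N-m-j+1)$, which is at most $\Phi(\bb)$ because $j\ge2$.

(b) The $\alpha$-PAR is decreasing in a bidder's own report. It is therefore DSIC under the payments of Myerson~\cite{Myerson} with reserve price $1$,
\[
p_i(\bb)=b_ix_i(\bb)+\int_{b_i}^1x_i(t,\bb_{-i})\,dt,
\]
and these payments satisfy $b_ix_i\le p_i\le x_i$. Let $D(\bb)=\sum_ib_i^{-\alpha}$. Then
\[
u(c,\bb)=\int_c^1\frac{dt}{1+D(\bb)\,t^{\alpha}},
\]
which does not increase when reports are added to $\bb$. For $|\bb|<N$, define
\[
\Phi(\bb)=\Delta\Big(1+\ln\frac{NA}{1+D(\bb)}\Big).
\]
Every weight $b_i^{-\alpha}$ lies in $[1,A]$, so $1+D(\bb)\le NA$ and $\Phi(\bb)\ge\Delta$.

Let $m+j\le N$, and write $D=D(\bb)$ and $S=D(\ba_{-1})$. By DSIC and $u\ge0$, the first term of the sum in \eqref{eq:rent} is at most $u(c,(\ba_{-1},\bb))\le u(c,\bb)$. Using $a_1^{-\alpha}\ge1$ and $t\le-\ln(1-t)$, the other terms total at most
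\[
\Delta\sum_{i=2}^jx_i(\ba,\bb)\le\frac{\Delta S}{1+D+S}\le\Delta\ln\frac{1+D+S}{1+D}=\Phi(\bb)-\Phi(\ba_{-1},\bb).
\]
This proves \eqref{eq:rent}. In a market of size $k\le N$, we have $\sum_ip_i(\bc)\le1$ and $1+D(\bc_{-i})\ge k$. The payment bound follows from \Cref{thm:headcount}(c).

(c) In $\mathcal I_j$ with $j\le N$, the $\alpha$-PAR gives each learner a share of $1/(j-1+A)$. Hence $f_j/(j-1)\ge1/(j-1+A)-\eps\,20^{-j}$. Since $k+A\le2kA$,
\[
\sum_{j=k+1}^N\frac{1}{j-1+A}\ge\ln\frac{N+A}{k+A}\ge\ln\frac Nk-\ln(2A).
\]
The bound now follows from \Cref{thm:lower}, using $\ln2<1$ and $\sum_j\eps\,20^{-j}\le\eps$.\hfill\qed
\end{proof}

\end{document}
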